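# Online Regression from Linear Measurements: The Price of Partial Information in an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear regression when each feature vector in $\mathbb R^d$ is accessible only through a few linear measurements. The weights range over the unit ball of an arbitrary known norm, the features lie in the dual ball, and the loss is convex and 1-Lipschitz. For $2\le b\le k\le d$, we give an algorithm that takes at most $k$ measurements in any round and at most $b$ per round on average. Against an oblivious adversary, its expected regret over $T$ rounds is at most three times the sequential Rademacher complexity of the class plus $\tilde O(d\sqrt{T/(kb)})$. With $k$ measurements per round, the second term decays like $1/k$, whereas averaging gives $1/\sqrt k$. Thus about $\sqrt d$ measurements per round, or two on average when $k=d$, give regret $\tilde O(\sqrt{dT})$ in every norm. This is the worst-case rate under full information. For the absolute loss and $T\ge d^2/b$, our bound is optimal up to logarithmic factors: in the worst case over norms for all $k$ and $b$, and for each individual norm when $k=d$. We make no claim about running time.

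## 1 Introduction

**Motivation** In imaging and sensing, a learner often sees only linear measurements of an example, and each measurement has a cost. Ito et al. [14] formulated online regression under this restriction. For weights and features in Euclidean balls, they obtained regret $O(\sqrt{dT/k})$ from $k$ measurements per round.

Many hypothesis classes are not Euclidean. Weights may be bounded entrywise, in total variation, or in a matrix norm. Suppose we assume only that every hypothesis makes bounded predictions. The worst-case regret is then of order $\sqrt{dT}$ with full information. Linear bandit methods give $\tilde O(d\sqrt T)$ from a constant number of measurements, and averaging independent estimates gives $\tilde O(d\sqrt{T/k})$. This suggests that nearly the whole feature vector must be read to reach the full-information rate. We show that far fewer measurements suffice, and we determine how many.

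**Contributions** We allow at most $k$ measurements in a round and $bT$ in total. The model of [14] is the case $b=k$. Let $\mathfrak R_T(W)\le\sqrt{dT}$ be the sequential Rademacher complexity of the weight set $W$. Even with full information, no learner has smaller worst-case regret for the absolute loss.

Our first result (Theorem 3) is an algorithm with expected regret
$$3\,\mathfrak R_T(W)+\tilde O\Big(d\sqrt{\frac{T}{kb}}\Big)$$
for every symmetric convex body $W$, every convex 1-Lipschitz loss, and all $2\le b\le k\le d$. For $b=k$, this is $\tilde O((\sqrt d+d/k)\sqrt T)$.

The factor $1/k$ comes from two separate gains. In suitable coordinates, the set of possible features has logarithmic Gaussian width, whatever $W$ is. Compressed sensing therefore locates the feature vector up to a residual of length $\tilde O(1/\sqrt k)$. Further measurements estimate this residual without bias, and averaging them gains another $1/\sqrt k$.

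Our second result (Theorem 5) gives matching lower bounds for the absolute loss and $T\ge d^2/b$. Some $W$ forces regret $\tilde\Omega(d\sqrt{T/(kb)})$, and every $W$ forces regret $\tilde\Omega(\sqrt{dT/b})$. In this regime, up to logarithmic factors:

- The worst-case full-information rate is attainable exactly when $kb\ge d$.
- If only the total budget is limited, the minimax regret is $\mathfrak R_T(W)+\sqrt{dT/b}$ for each $W$. The Euclidean rate of [14] is then the additive price of partial information in every norm.

**Related work** Attribute-efficient learning [7, 12] treats ridge and lasso regression from sampled coordinates. The gap between $\sqrt{dT}$ and $d\sqrt T$ is familiar from linear bandits [8, 5]. Multi-point feedback [1, 9] is close to our model, since two nearby function values give a linear measurement of a gradient. The averaging estimators of [9] gain a factor $1/\sqrt k$, which is optimal in the Euclidean case. Compressed sensing has been used to estimate gradients under sparsity assumptions [4, 6]. We assume no sparsity.

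Several of our tools are borrowed. We use the entropic barrier [5], and we build a second regularizer from a martingale inequality as in [21]. Two-stage recovery schemes appear in randomized approximation [13]. We randomize the number of measurements by the multilevel method of [20]. The width estimate follows from a theorem of Bizeul and Klartag [3]. Our lower bounds combine a Gaussian testing argument in the spirit of [9] with random codebooks as in soft covering [22].

Multilevel estimates are occasionally large. To control them, we prove a Bernstein inequality for log-concave distributions (Lemma 2). Its covering step adapts Talagrand's proof of the dual Sudakov inequality. Related covering problems are studied in [17, 2, 23].

## 2 Problem setting

Let $W\subset\mathbb R^d$ be a known origin-symmetric convex body, and let
$$X=\{x:\ |w^\top x|\le1\text{ for all }w\in W\}.$$
We write $\|\cdot\|_W$ and $\|\cdot\|_X$ for the norms with these unit balls, and $\|\cdot\|$ for the Euclidean norm. An oblivious adversary fixes examples $(x_t,y_t)\in X\times[-1,1]$ for $t=1,\dots,T$, where $T\ge2$.

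In round $t$, the learner selects $B_t\in\mathbb R^{k_t\times d}$ and receives $B_tx_t$. It then predicts $\hat y_t\in[-1,1]$ and is told $y_t$. For given integers $2\le b\le k\le d$, it must always satisfy
$$k_t\le k\quad\text{for all }t,\qquad \sum_{t=1}^Tk_t\le bT .$$

**Regret.** The loss $\ell(\cdot,y)$ is convex and 1-Lipschitz on $[-1,1]$. This covers $|\hat y-y|$ and $(\hat y-y)^2/4$. The regret is
$$R_T=\sum_{t=1}^T\ell(\hat y_t,y_t)-\min_{w\in W}\sum_{t=1}^T\ell(w^\top x_t,y_t).$$
The sequential Rademacher complexity [19] is
$$\mathfrak R_T=\mathfrak R_T(W)=\sup\ \mathbf E\Big\|\sum_{t=1}^T\sigma_tx_t\Big\|_X .$$
Here the $\sigma_t$ are independent uniform signs, and the supremum is over predictable sequences $x_t=x_t(\sigma_1,\dots,\sigma_{t-1})\in X$. Clearly $\mathfrak R_T\ge1$, and John's theorem gives $\mathfrak R_T\le\sqrt{dT}$. For the absolute loss, the labels $y_t=\sigma_t$ show that the minimax regret is at least $\mathfrak R_T$, even with full information.

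**Example 1** (ridge and lasso). For the Euclidean ball, $\mathfrak R_T\le\sqrt T$. For the $\ell_1$ ball, $\mathfrak R_T=O(\sqrt{T\log d})$.

**Example 2** (bounded weights). Let $W=[-1,1]^d$ and $T\ge d$. Cycling through the coordinate vectors gives $\mathfrak R_T=\Omega(\sqrt{dT})$.

Throughout, $L=\log(dT)$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$. The letters $C,c$ denote positive universal constants that may change between occurrences, and $g$ is a standard Gaussian vector in $\mathbb R^d$.

## 3 Algorithm for arbitrary $W$

Secs. 3.1 and 3.2 introduce the tools. Sec. 3.3 describes the algorithm, and Sec. 3.4 bounds its regret.

### 3.1 Regularizers

We use the sum of two regularizers. The first handles the recovered part of each feature vector.

**Lemma 1.** *There is a convex function $\psi:W\to[0,\mathfrak R_T]$ such that, for all $w,w'\in W$, $s\in\partial\psi(w)$ and $x\in X$,*
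$$\psi(w')-\psi(w)-s^\top(w'-w)\ \ge\ x^\top(w-w')-2\mathfrak R_T/T .$$

*Proof.* Put $\epsilon=\mathfrak R_T/T$ and
$$U(\theta)=\sup\ \mathbf E\Big[\Big\|\theta+\sum_{i\le\tau}\sigma_ix_i\Big\|_X-\epsilon\tau\Big],$$
where the supremum is over bounded stopping times $\tau\ge0$ and predictable $x_i\in X$. This function is convex. Splitting the sum into blocks of length $T$ gives $\mathbf E\|\sum_{i\le\tau}\sigma_ix_i\|_X\le\mathfrak R_T\mathbf E\lceil\tau/T\rceil$. Hence $\|\theta\|_X\le U(\theta)\le\|\theta\|_X+\mathfrak R_T$. Prepending one step gives
$$U(\theta+x)+U(\theta-x)\le2U(\theta)+2\epsilon\qquad(x\in X).$$

Define $\psi(w)=\mathfrak R_T+\sup_\theta\{\theta^\top w-U(\theta)\}$, which lies in $[0,\mathfrak R_T]$ on $W$. Use $\theta+x$ in the definition of $\psi(w)$ and $\theta-x$ in that of $\psi(w')$, and then maximize over $\theta$. This yields
$$\psi(w)+\psi(w')\ge2\psi\big(\tfrac{w+w'}2\big)+x^\top(w-w')-2\epsilon .$$
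The lemma follows from $2\psi(\frac{w+w'}2)\ge2\psi(w)+s^\top(w'-w)$. □

The second regularizer handles the estimation noise. It is the entropic barrier $\Phi$ [5], the convex conjugate of $\theta\mapsto\log\mathbf E_{v\sim\mathrm{Unif}(W)}e^{\theta^\top v}$. It is nonnegative and smooth on $\operatorname{int}W$, and it tends to infinity at the boundary. The density $p_w(v)\propto e^{\nabla\Phi(w)^\top v}$ on $W$ has mean $w$. Writing $D_\Phi$ for the Bregman divergence, conjugacy gives
$$\sup_{w'}\{\theta^\top(w'-w)-D_\Phi(w',w)\}=\log\mathbf E_{v\sim p_w}e^{\theta^\top(v-w)}.\tag{1}$$
For $w\in W$, the set $(1-1/T)w+W/T$ lies in $W$ and has relative volume $T^{-d}$. Jensen's inequality on this set gives
$$\Phi((1-1/T)w)\le d\log T.\tag{2}$$

### 3.2 Log-concave distributions

A distribution is *isotropic* if it has mean zero and identity covariance. We use three known theorems.

**(F1) Gaussian comparison** ([10] and [3, Theorem 1.5], combined with [15]). If $z\in\mathbb R^d$ is isotropic and log-concave, then every seminorm $N$ satisfies
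$$(C\log d)^{-1}\,\mathbf EN(g)\le\mathbf EN(z)\le C\log d\;\mathbf EN(g).$$

**(F2) Slicing** [16]. A log-concave density on $\mathbb R^j$ with covariance $\Sigma$ is bounded by $C^j(\det\Sigma)^{-1/2}$.

**(F3) Random sections** [11]. Let $S$ be a symmetric convex body and $G$ a standard Gaussian $n\times d$ matrix. With probability at least $1-Ce^{-cn}$, every $u\in S\cap\ker G$ satisfies $\|u\|\le Cn^{-1/2}\,\mathbf E\max_{v\in S}g^\top v$.

For independent subexponential coordinates, a linear form $v^\top z$ has a subgaussian moment generating function as long as $\|v\|_\infty$ is small. The next lemma supplies a substitute for the $\ell_\infty$ norm without independence. It is proved in Appendix A.

**Lemma 2.** *Let $\mu$ be a compactly supported isotropic log-concave distribution on $\mathbb R^d$. There is a norm $\|\cdot\|_\mu$ such that $\|v\|_\mu\le C(\log d)\|v\|$, $\mathbf E\|g\|_\mu\le C\log^2d$, and*
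$$\log\mathbf E_{z\sim\mu}e^{v^\top z}\le C(\log d)^2\|v\|^2\qquad\text{whenever }\|v\|_\mu\le1 .$$

### 3.3 Algorithm

Set
$$\eta=L^{-4}\sqrt{kb/T},\qquad J=\max\{0,\lfloor\log_2k\rfloor-2\},\qquad \pi_j=\min\Big\{1,\frac b{8(J+1)2^j}\Big\}\quad(0\le j\le J).$$
Since $2^J\le k<2^{J+3}$, we have $\pi_J<1$.

**Computing $w_t$.** Given the sum $h_{t-1}$ of the earlier gradient estimates, let
$$w_t=\operatorname*{arg\,min}_{w\in\operatorname{int}W}\ \{h_{t-1}^\top w+\psi(w)+\Phi(w)/\eta\}.\tag{3}$$
Let $\Sigma_t$ be the covariance of $p_{w_t}$. Let $\mu_t$ be the law of $\Sigma_t^{-1/2}(v-w_t)$ for $v\sim p_{w_t}$. It is isotropic and log-concave.

**Computing $\hat x_t$.** We work with $\xi=\Sigma_t^{1/2}x_t$, which belongs to the known body $S=\Sigma_t^{1/2}X$. For each level $0\le j\le J$, draw fresh independent standard Gaussian matrices $G_j$ and $G_j'$, with $2^j-1$ and $2^j$ rows respectively. From $G_j\xi$ and $G'_j\xi$ one can compute
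$$\begin{aligned}
S_j&=\{u\in S:G_ju=G_j\xi\},& u_j&=\operatorname*{arg\,min}_{u\in S_j}\|u\|,\\
\bar\xi_j&=u_j+2^{-j}G_j'^\top G_j'(\xi-u_j),\qquad& \tilde\xi_j&\in\operatorname*{arg\,min}_{u\in S_j}\|u-\bar\xi_j\|_{\mu_t}.
\end{aligned}$$
Put $\xi_{-1}=0$, $\xi_j=\tilde\xi_j$ for $0\le j<J$, and $\xi_J=\bar\xi_J$. Independently draw $J_t\in\{-1,\dots,J\}$ with $\Pr[J_t\ge j]=\pi_j$ for $j\ge0$. Only the levels $j\le J_t$ are measured, and the estimate is
$$\hat x_t=\Sigma_t^{-1/2}\sum_{j=0}^{J_t}\frac{\xi_j-\xi_{j-1}}{\pi_j}.\tag{4}$$

**Algorithm 1** An algorithm for arbitrary $W$

*Input:* $W,k,b,T$. Set $h_0=0$. For $t=1,\dots,T$:

1. Compute $w_t$ by (3). Draw $J_t$ and the Gaussian matrices.
2. If this round would bring the total number of Gaussian measurements above $bT/2$, stop measuring and predict $0$ from now on.
3. Observe $w_t^\top x_t$, together with $G_j\xi$ and $G'_j\xi$ for $0\le j\le J_t$.
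4. Predict $\hat y_t=w_t^\top x_t$ and receive $y_t$.
5. Take a subgradient $\ell_t'\in[-1,1]$ of $\ell(\cdot,y_t)$ at $\hat y_t$, and set $h_t=h_{t-1}+\ell'_t\hat x_t$.

All measurements of a round are chosen before any is observed. Their number is at most $2$ if $J=0$, and at most $2^{J+2}\le k$ otherwise. The total is at most $T+bT/2\le bT$.

### 3.4 Regret bound of Algorithm 1

**Theorem 3.** *In the setting of Sec. 2, Algorithm 1 satisfies*
$$\mathbf E[R_T]\le3\,\mathfrak R_T(W)+CL^5\,d\sqrt{\frac T{kb}} .$$

The proof rests on the following properties of the estimate (4).

**Lemma 4.** *Condition on the rounds before $t$. There are an event $\mathcal E_t$ of probability at least $1-T^{-2}$ and a decomposition $\hat x_t=\tilde x_t+\Sigma_t^{-1/2}e_t$ with $\tilde x_t\in X$ such that*

(a) $\|x_t-\mathbf E[\mathbf 1_{\mathcal E_t}\hat x_t]\|_X\le C/T$;

(b) $\|e_t\|_{\mu_t}\le CL^6/b$ *on* $\mathcal E_t$;

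(c) $\mathbf E[\mathbf 1_{\mathcal E_t}\|e_t\|^2]\le CL^6d/(kb)$.

*Proof.* By (F1),
$$\mathbf E\max_{u\in S}g^\top u=\mathbf E\|\Sigma_t^{1/2}g\|_W\le C\log d\;\mathbf E_{v\sim p_{w_t}}\|v-w_t\|_W\le CL .$$
In particular, every $u\in S$ has $\|u\|\le CL$ and $\|u\|_{\mu_t}\le CL^2$.

*One level.* Write $m=2^j$ and $r_j=\xi-u_j$. Split each row of $G'_j$ into components parallel and orthogonal to $r_j$, using any fixed direction if $r_j=0$. This gives
$$\bar\xi_j=u_j+\chi_jr_j+\sqrt{\chi_j/m}\,\|r_j\|\,g_j.\tag{5}$$
Conditionally on $G_j$, the variable $m\chi_j$ is chi-squared with $m$ degrees of freedom, and $g_j$ is an independent standard Gaussian vector in the orthogonal hyperplane.

With probability at least $1-(dT)^{-2}$,
$$\operatorname{diam}S_j\le\frac{CL^{3/2}}{\sqrt m},\qquad|\chi_j-1|\le\frac{CL}{\sqrt m},\qquad\|g_j\|\le C\sqrt{dL},\qquad\|g_j\|_{\mu_t}\le CL^2.\tag{6}$$
The first bound follows from (F3) when $m\ge CL$, and from $\operatorname{diam}S\le CL$ otherwise. The others follow from chi-squared and Gaussian concentration, using Lemma 2 for the last one.

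Both $\xi$ and $\tilde\xi_j$ lie in $S_j$, and $\|\tilde\xi_j-\xi\|_{\mu_t}\le2\|\bar\xi_j-\xi\|_{\mu_t}$. Thus (5) and (6) imply
$$\|\tilde\xi_j-\xi\|\le\frac{CL^{3/2}}{\sqrt m},\qquad\|\bar\xi_j-\xi\|\le\frac{CL^{5/2}\sqrt d}m,\qquad\|\tilde\xi_j-\xi\|_{\mu_t}+\|\bar\xi_j-\xi\|_{\mu_t}\le\frac{CL^4}m.\tag{7}$$
Let $\mathcal E_t$ be the event that (6) holds for all $j\le J$. It is independent of $J_t$ and has the required probability.

*Part (a).* Averaging (4) over $J_t$ gives $\Sigma_t^{-1/2}\bar\xi_J$. The event $\mathcal E_t$ is invariant under $g_J\mapsto-g_J$, and $\mathbf E[u_J+\chi_Jr_J]=\xi$. Therefore
$$x_t-\mathbf E[\mathbf 1_{\mathcal E_t}\hat x_t]=\Sigma_t^{-1/2}\,\mathbf E[\mathbf 1_{\mathcal E_t^c}(u_J+\chi_Jr_J)].$$
Since $u_J\in S$ and $r_J\in2S$, its $X$-norm is at most $\mathbf E[\mathbf 1_{\mathcal E_t^c}(1+2\chi_J)]$. By Cauchy–Schwarz, this is at most $C/T$.

*Parts (b) and (c).* Let $j_0<J$ be the last level with $\pi_{j_0}=1$, or $-1$ if there is none. Define
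$$\tilde x_t=\Sigma_t^{-1/2}\xi_{j_0}\in X,\qquad e_t=\sum_{j_0<j\le J}\frac{\mathbf 1[J_t\ge j]}{\pi_j}(\xi_j-\xi_{j-1}).$$
For $j>j_0$, we have $1/\pi_j\le CL2^j/b$. By (7), each summand has $\mu_t$-norm at most $CL^5/b$ on $\mathcal E_t$. There are at most $CL$ summands, which proves (b). On the same event, Minkowski's inequality and (7) give
$$\big(\mathbf E_{J_t}\|e_t\|^2\big)^{1/2}\le\sum_{j>j_0}\frac{\|\xi_j-\xi_{j-1}\|}{\sqrt{\pi_j}}\le\frac{CJL^2}{\sqrt b}+CL^3\sqrt{\frac d{2^Jb}}\le CL^3\sqrt{\frac d{kb}} .\qquad\square$$

*Proof of Theorem 3.* Let $C_0$ be a large constant. If $T<C_0L^4k/b$, the theorem follows from $R_T\le2T$. Assume from now on that $T\ge C_0L^4k/b$.

Consider an idealized run that omits Step 2 and uses $\mathbf 1_{\mathcal E_t}\hat x_t$ in place of $\hat x_t$. Its per-round numbers of Gaussian measurements are independent and at most $k$. Each has mean at most $\sum_j2^{j+1}\pi_j\le b/4$. By the Chernoff bound, their sum exceeds $bT/2$ with probability at most $e^{-bT/(12k)}\le1/T$. The actual and idealized runs therefore coincide with probability at least $1-2/T$, and their expected regrets differ by at most $C$. We analyze the idealized run, setting $\hat x_t,\tilde x_t,e_t$ to zero outside $\mathcal E_t$.

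Let $w^*$ be an optimal comparator and $u=(1-1/T)w^*$. Both $w_t$ and $\ell_t'$ are determined before the randomness of round $t$ is drawn. Convexity, the Lipschitz condition and Lemma 4(a) give
$$\mathbf E[R_T]\le C+\mathbf E\sum_t\ell'_t\,\hat x_t^\top(w_t-u).\tag{8}$$

Put $F_t(w)=h_t^\top w+\psi(w)+\Phi(w)/\eta$. Optimality of $w_t$ gives
$$F_{t-1}(w)-F_{t-1}(w_t)=D_\psi(w,w_t)+D_\Phi(w,w_t)/\eta,$$
where $D_\psi$ uses the subgradient $-h_{t-1}-\nabla\Phi(w_t)/\eta$. Telescoping $\min F_t-\min F_{t-1}$ and using $\min F_0\ge0$, we obtain
$$\sum_t\ell'_t\,\hat x_t^\top(w_t-u)\le\psi(u)+\frac{\Phi(u)}\eta+\sum_t(A_t+A_t'),\tag{9}$$
where
$$\begin{aligned}A_t&=\ell'_t\,\tilde x_t^\top(w_t-w_{t+1})-D_\psi(w_{t+1},w_t),\\ A_t'&=\ell'_t\,e_t^\top\Sigma_t^{-1/2}(w_t-w_{t+1})-D_\Phi(w_{t+1},w_t)/\eta .\end{aligned}$$

Lemma 1 gives $A_t\le2\mathfrak R_T/T$. Lemma 4(b) gives $\|\eta e_t\|_{\mu_t}\le CL^2\sqrt{k/(bT)}\le1$. Hence (1) and Lemma 2 imply
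$$A_t'\le\frac1\eta\log\mathbf E_{z\sim\mu_t}e^{-\eta\ell_t'e_t^\top z}\le C\eta L^2\|e_t\|^2 .$$
Combining these bounds with (2), (8), (9) and Lemma 4(c),
$$\mathbf E[R_T]\le C+3\mathfrak R_T+\frac{dL}\eta+\frac{C\eta L^8dT}{kb}.$$
Substituting the value of $\eta$ completes the proof. □

## 4 Regret lower bounds

Let $R^*(W)$ be the minimax expected regret for the absolute loss, with $d,k,b,T$ as in Sec. 2.

**Theorem 5.** *Suppose that $T\ge d^2/b$.*

(a) *Every symmetric convex body $W\subset\mathbb R^d$ satisfies $R^*(W)\ge cL^{-5/2}\sqrt{dT/b}$.*

(b) *Some symmetric convex body $W\subset\mathbb R^d$, depending on $d,k,T$, satisfies $R^*(W)\ge cL^{-1}d\sqrt{T/(kb)}$.*

*Both bounds remain valid if each measurement may depend on earlier answers within the same round.*

The proof is in Appendix B. Together with Theorem 3, the inequality $R^*(W)\ge\mathfrak R_T(W)$, and Example 2, it yields the following rates.

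**Corollary 6.** *For the absolute loss and $2\le b\le k\le d$:*

(i) *If $T\ge d^2/b$, then $\sup_WR^*(W)=\tilde\Theta\big(\sqrt{dT}+d\sqrt{T/(kb)}\big)$. For $b=k$, this is $\tilde\Theta\big((\sqrt d+d/k)\sqrt T\big)$.*

(ii) *If $T\ge d^2/b$ and $k=d$, then $R^*(W)=\tilde\Theta\big(\mathfrak R_T(W)+\sqrt{dT/b}\big)$ for every $W$.*

(iii) *If $T\ge d$ and $kb\ge d$, then $\sup_WR^*(W)=\tilde\Theta(\sqrt{dT})$.*

When $k<d$, particular bodies can be easier than the worst case, as the Euclidean ball is [14]. We do not claim the lower bounds for the quadratic loss.

# Appendix

## A Proof of Lemma 2

Let $\Lambda(v)=\log\mathbf E_\mu e^{v^\top z}$, let $\Lambda^*$ be its convex conjugate, and put $K_q=\{a:\Lambda^*(a)\le q\}$. Since $\mu$ has a density, $\Lambda^*$ is finite only in the interior of the support. Log-concave variables are subexponential, so
$$\Lambda(v)\le C\|v\|^2\quad\text{for }\|v\|\le c.\tag{10}$$
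In particular, $K_1$ has Euclidean radius at most $C$.

We show that every point of $K_q$ is the mean of a log-concave distribution with bounded covariance and relative entropy $O(q)$. This gives small nets of $K_q$, from which we build the norm.

**Lemma 7.** *Let $\nu$ be log-concave. Suppose that its marginal on a $j$-dimensional subspace has covariance at least $\lambda I$, where $\lambda\ge C$. Then $\mathrm{KL}(\nu\|\mu)\ge cj\sqrt\lambda$.*

*Proof.* Passing to marginals preserves log-concavity and does not increase relative entropy. We may therefore work in $\mathbb R^j$ and assume that $D=\mathrm{KL}(\nu\|\mu)$ is finite. Write the density of $\mu$ as $e^{-V}$, let $V_0=\min V$, and let $H$ denote differential entropy.

We have $V_0\le H(\mu)\le\frac j2\log(2\pi e)$. By (F2), $H(\nu)\ge\frac j2\log\lambda-Cj$. Thus
$$u:=\frac{H(\nu)-V_0}j\ge\frac12\log\lambda-C .$$
For $0<\beta\le1$, convexity of $V$ and dilation about its minimizer give $\int e^{-\beta(V-V_0)}\le\beta^{-j}e^{V_0}$. Also $\mathbf E_\nu[V-V_0]=D+ju$. Gibbs' inequality therefore yields
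$$ju\le\beta(D+ju)+j\log(1/\beta).$$
Taking $\beta=e^{1-u}$ gives $D\ge j(e^{u-1}-u)\ge cj\sqrt\lambda$. □

**Lemma 8.** *If $\Lambda^*(a)<\infty$, there is a log-concave distribution $\nu_a$ with mean $a$, covariance at most $CI$, and $\mathrm{KL}(\nu_a\|\mu)\le2\Lambda^*(a)$.*

*Proof.* For $\lambda>0$, define
$$f(\lambda)=\max_{\theta,\ A\succeq0}\Big\{-\log\mathbf E_\mu e^{\theta^\top(z-a)-\frac12(z-a)^\top A(z-a)}-\frac\lambda2\operatorname{tr}A\Big\}.$$
To see that the maximum is attained, restrict the expectation to a ball of small radius $\epsilon$ centered at $a+\epsilon\theta/\|\theta\|$ (at $a$ if $\theta=0$). Jensen's inequality bounds the objective by a constant independent of $(\theta,A)$, minus $\epsilon\|\theta\|+\frac\lambda4\operatorname{tr}A$.

At a maximizer, let $\nu$ be $\mu$ reweighted by the exponential above. It is log-concave. The first-order conditions say that $\nu$ has mean $a$ and that its covariance $\Sigma$ satisfies
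$$\Sigma\preceq\lambda I,\qquad\operatorname{tr}(A(\lambda I-\Sigma))=0 .$$
It follows that $\mathrm{KL}(\nu\|\mu)=f(\lambda)$, and that $\Sigma=\lambda I$ on the range of $A$.

By Prékopa's theorem, the marginal of $\nu$ on that range is a log-concave function times a Gaussian density with precision $A$. The Brascamp–Lieb inequality gives $\lambda I\preceq A^{-1}$ there. For $\lambda\ge C$, Lemma 7 then implies
$$\lambda\operatorname{tr}A\le\operatorname{rank}A\le Cf(\lambda)/\sqrt\lambda .$$
Using the same $(\theta,A)$ in the problem for $2\lambda$, we get
$$f(2\lambda)\ge(1-C/\sqrt\lambda)f(\lambda).$$

Once $\lambda$ exceeds the squared diameter of the support, the first-order conditions force $A=0$, so $f(\lambda)=\Lambda^*(a)$. Choose a large universal $\lambda_0$ with $\prod_{i\ge0}(1-C/\sqrt{2^i\lambda_0})\ge1/2$. Then $f(\lambda_0)\le2\Lambda^*(a)$, and the distribution $\nu$ for $\lambda_0$ has the required properties. □

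**Lemma 9.** *For $q\ge1$, the set $K_q$ contains a Euclidean $C_1\sqrt q\log d$-net of size at most $4e^{4q}$, where $C_1$ is universal.*

*Proof.* Put $\rho=C_1\sqrt q\log d$ and $n=\lfloor4e^{4q}\rfloor+1$. Suppose that $a_1,\dots,a_n\in K_q$ have pairwise distances greater than $\rho$. Apply (F1) to the isotropic image of $\nu_{a_i}$. Since $\nu_{a_i}$ has covariance at most $CI$, we get
$$\mathbf E_{z\sim\nu_{a_i}}\max_{l\ne i}\frac{|(a_l-a_i)^\top(z-a_i)|}{\|a_l-a_i\|}\le C\log d\,\sqrt{\log n}\le\frac\rho4$$
for $C_1$ large enough.

By Markov's inequality, the open Voronoi cell $\mathcal V_i$ of $a_i$ has $\nu_{a_i}(\mathcal V_i)\ge1/2$. Data processing gives
$$2q\ge\mathrm{KL}(\nu_{a_i}\|\mu)\ge\tfrac12\log(1/\mu(\mathcal V_i))-\log2 .$$
Hence $\mu(\mathcal V_i)\ge e^{-4q}/4$ for each $i$, which is impossible for $n$ disjoint sets. A maximal $\rho$-separated subset of $K_q$ is therefore the required net. □

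*Proof of Lemma 2.* Let $N_i$ be the net of $K_{2^i}$ from Lemma 9. Let $i\ge1$ and $a\in N_i$. Since $\Lambda^*$ is convex and vanishes at $0$, we have $a/2\in K_{2^{i-1}}$. Choose a nearest point $a'\in N_{i-1}$ to $a/2$, and put
$$\Delta_i(a)=2^{-i}a-2^{-(i-1)}a'.$$
For $a\in N_0$, put $\Delta_0(a)=a$. In all cases, $\|\Delta_i(a)\|\le C2^{-i/2}\log d$.

With $i_*=\lceil\log_2(16C_1^2d\log^2d)\rceil$, define
$$\|v\|_\mu=\frac{\|v\|}{\sqrt d}+4\sum_{i=0}^{i_*}\max_{a\in N_i}|\Delta_i(a)^\top v| .$$
Summing a geometric series gives $\|v\|_\mu\le C(\log d)\|v\|$. Since $\log|N_i|\le C2^i$, each maximum has expectation at most $C\log d$ at $v=g$. Thus $\mathbf E\|g\|_\mu\le C\log^2d$.

Suppose that $\|v\|_\mu\le1$. Let $q=2^i$ be the least power of two that is at least $\max\{1,16C_1^2(\log d)^2\|v\|^2\}$. Since $\|v\|^2\le d$, we have $i\le i_*$. Telescoping along $a\mapsto a'$ shows that $v^\top a\le q/4$ on $N_i$. Consequently,
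$$v^\top a\le q/4+C_1\sqrt q\,(\log d)\|v\|\le q/2\qquad(a\in K_q).$$
If $q<\Lambda^*(a)<\infty$, then $qa/\Lambda^*(a)\in K_q$, so $v^\top a\le\Lambda^*(a)/2$. Therefore
$$\Lambda(v)=\sup_a\{v^\top a-\Lambda^*(a)\}\le q/2 .$$
This proves the claim for $\|v\|\ge c$, and (10) covers the remaining case. □

## B Proof of Theorem 5

Put $\delta=(dT)^{-2}$ and $\Gamma=3\sqrt L$. Call a distribution $Q$ on $\mathbb R^d$ *pseudo-Gaussian* if it has the following property. For every deterministic adaptive procedure making at most $k$ linear measurements, the laws of the answers under $Q$ and under $N(0,I)$ are within total variation distance $\delta$.

**Lemma 10.** *Let $Q$ be pseudo-Gaussian, and let $\omega$ be uniform on the unit sphere. Suppose that $r,s>0$ satisfy $rs\ge\Gamma$ and*
$$\Pr[\|\omega\|_W>r]\le\delta,\qquad\Pr_{z\sim Q}[\|z\|_X>s]\le\delta,\qquad\|\cdot\|_X\le s\|\cdot\| .$$
*If $T\ge d^2/b$, then $R^*(W)\ge c\,d\sqrt{T/b}/(\Gamma rs)$, even with adaptive measurements.*

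*Proof.* Fix a learner, and extend it arbitrarily, within its budget, to features outside $X$. Set
$$\alpha=\frac1{4\Gamma}\sqrt{\frac d{bT}},\qquad\kappa=\frac1{2rs},\qquad Y=\kappa\Gamma\le1 .$$
Independently draw $\theta\sim N(0,\alpha^2I)$, uniform signs $\sigma_t$, and $z_t\sim Q$. Define
$$x_t=\frac{\sigma_t\theta+z_t}{2s},\qquad y_t=Y\sigma_t,\qquad w^*=\frac\theta{r\|\theta\|}.$$

*Reduction to Gaussian noise.* Since $\alpha\le1/(4\Gamma\sqrt d)$, we have $\|\theta\|\le1$ with probability at least $1-\delta$. Given $\theta$, the value $\theta^\top z_t/\|\theta\|$ is a single linear measurement of $z_t$. Its magnitude therefore exceeds $2\sqrt L$ with probability at most $3\delta$. So, except with probability $CT\delta$, we have $w^*\in W$, and $x_t\in X$ and $|w^{*\top}x_t|\le Y$ for all $t$.

Let $[\cdot]$ denote clipping to $[-Y,Y]$. Then $|v-y_t|\ge Y-\sigma_t[v]$, with equality when $|v|\le Y$. On the event just described, the sequence is admissible and
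$$R_T\ge Z:=\sum_t\sigma_t\big([w^{*\top}x_t]-[\hat y_t]\big).$$
As $|Z|\le2T$, the learner's worst-case expected regret is at least $\mathbf EZ-C$.

Now replace $Q$ by $N(0,I)$, one round at a time. The law of the learner's transcript changes by at most $T\delta$ in total variation. The expectation of each comparator term changes by at most $2\delta$. Thus $\mathbf EZ$ changes by at most $C$, and we may compute it with Gaussian noise.

*The comparator.* We have $\sigma_tw^{*\top}x_t=\kappa(\|\theta\|+\zeta)$, where $\zeta\sim N(0,1)$. Clipping occurs with probability at most $C\delta$. By Cauchy–Schwarz,
$$\mathbf E\,\sigma_t[w^{*\top}x_t]\ge\kappa\,\mathbf E\|\theta\|-C\sqrt\delta\ge\tfrac34\kappa\alpha\sqrt d-C/T .$$

*The learner.* Condition on its random seed, and orthonormalize the measurements within each round. Once the label is known, a measurement in direction $a$ reveals $a^\top\theta$ plus independent standard Gaussian noise. Before round $t$, the posterior of $\theta$ is therefore $N(m_t,P_t)$, where
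$$P_t^{-1}=\alpha^{-2}I+M_t,\qquad M_t\succeq0,\qquad\operatorname{tr}M_t\le bT .$$
It follows that $\mathbf E\|m_t\|^2=\mathbf E\operatorname{tr}(\alpha^2I-P_t)\le\alpha^4bT$.

Given the past and $\sigma_t$, the vector $2sx_t$ has law $N(\sigma_tm_t,I+P_t)$. The two laws for $\sigma_t=\pm1$ are within total variation distance $\|m_t\|$. Hence
$$\mathbf E\,\sigma_t[\hat y_t]\le Y\,\mathbf E\|m_t\|\le\kappa\Gamma\alpha^2\sqrt{bT}=\tfrac14\kappa\alpha\sqrt d .$$

Summing over rounds gives
$$R^*(W)\ge\tfrac12T\kappa\alpha\sqrt d-C=\frac{d\sqrt{T/b}}{16\,\Gamma rs}-C .$$
The additive constant can be absorbed because $R^*(W)\ge\mathfrak R_T\ge1$. □

For part (b), we need a pseudo-Gaussian distribution concentrated near relatively few points.

**Lemma 11.** *Let $z_1,\dots,z_n$ be independent $N(0,(1-1/d)I)$ vectors, where $n=\lceil e^{CkL}\rceil$ and $C$ is large enough. With probability at least $3/4$, the mixture $Q=\frac1n\sum_iN(z_i,I/d)$ is pseudo-Gaussian.*

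*Proof.* Let $B\in\mathbb R^{k\times d}$ have orthonormal rows. The image of $Q$ under $B$ has density
$$q_B(a)=\Big(\frac d{2\pi}\Big)^{k/2}\frac1n\sum_ie^{-d\|a-Bz_i\|^2/2}.$$
Its expectation is the standard Gaussian density $\phi(a)$ on $\mathbb R^k$.

As a function of $z_i$, each exponential is an average of indicators of sublevel sets of quadratic polynomials. These sets form a class of VC dimension $O(d^2)$. The uniform law of large numbers for VC classes gives, with probability at least $3/4$,
$$\sup_{B,a}|q_B(a)-\phi(a)|\le\Big(\frac d{2\pi}\Big)^{k/2}\frac{Cd}{\sqrt n}.$$
The ball of radius $\sqrt k+\sqrt{2\log(2/\delta)}$ has Gaussian measure at least $1-\delta/2$. By the choice of $n$, we have $q_B\ge(1-\delta/2)\phi$ on this ball, simultaneously for all $B$.

An adaptive procedure may be assumed to make exactly $k$ orthonormal measurements. Its answers $a\in\mathbb R^k$ determine the matrix $B(a)$ of directions that it used. Within each mixture component, the successive measurement errors are independent $N(0,1/d)$ variables. The answers therefore have density $q_{B(a)}(a)$ under $Q$. Likewise, they have density $\phi(a)$ under $N(0,I)$. The lower bound on $q_B$ shows that these laws are within distance $\delta$. □

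*Proof of Theorem 5.* (a) The problem is invariant under invertible linear changes of coordinates. By the theorem of Figiel, Tomczak-Jaegermann and Pisier [18, Chapters 2–3], there are coordinates in which
$$\mathbf E\|g\|_W\cdot\mathbf E\|g\|_X\le Cd\log d .$$
Every norm $N$ is $C\,\mathbf EN(g)$-Lipschitz with respect to the Euclidean norm. Spherical and Gaussian concentration therefore give the three displayed conditions of Lemma 10 for
$$Q=N(0,I),\qquad r=C\sqrt{L/d}\;\mathbf E\|g\|_W,\qquad s=C\sqrt L\;\mathbf E\|g\|_X .$$
Enlarging $s$ if necessary, we have $\Gamma\le rs\le CL^2\sqrt d$. Lemma 10 proves (a).

(b) Draw $z_1,\dots,z_n$ as in Lemma 11, put $\rho=\sqrt{2\log(8n/\delta)}\le C\sqrt{kL}$, and define
$$W=\{w:\ \|w\|\le1,\ \ |z_i^\top w|\le\rho\text{ for all }i\}.$$
A fixed unit vector lies outside $W$ with probability at most $2ne^{-\rho^2/2}=\delta/4$. By Markov's inequality, $\Pr_\omega[\omega\notin W]\le\delta$ holds with probability at least $3/4$ over the $z_i$. Fix $z_1,\dots,z_n$ for which this holds and $Q$ is pseudo-Gaussian.

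We have $\|\cdot\|_X\le\|\cdot\|$ and $\|z_i\|_X\le\rho$. A sample from $Q$ thus has $X$-norm at most $\rho+\Gamma$ with probability at least $1-\delta$. Lemma 10 applies with $r=1$ and $s=\rho+\Gamma\le C\sqrt{kL}$, which proves (b). □
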